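# The critical discount factor in monotone optimal control problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the infinite horizon problem with nondecreasing scalar controls, the known Hölder exponent of the value function and the known order of the fully discrete scheme deteriorate when the discount factor $\lambda$ falls to the Lipschitz constant of the dynamics. We determine the true threshold $\chi$ for $C^1$ dynamics which are periodic or leave a bounded convex domain invariant. It is the fastest decay rate of an adjoint solution, along a *constant* control, subject to a sign condition.

The Lipschitz constant of the value function is bounded by a fixed multiple of that of the cost if and only if $\lambda>\chi$. The scheme has error $O((h+k/\sqrt h)^\gamma)$, with $\gamma=1$ if $\lambda>\chi$ and with any $\gamma<\lambda/\chi$ otherwise.

If time-dependent costs are admitted, the worst-case Hölder exponent is exactly $\min\{1,\lambda/\chi\}$ for all $C^2$ dynamics when $\lambda\ge\chi/2$, and for generic periodic dynamics for every $\lambda$. Examples show that the factor $1/2$ cannot be lowered, and that $\chi$ can vanish even if every constant control except the largest produces a chaotic flow.

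## 1 Introduction

We ask how large the discount factor has to be for the value function of a monotone control problem to be Lipschitz continuous, and how much regularity remains below that threshold.

The state evolves according to
$$\dot y(t)=g(y(t),\alpha(t)),\qquad y(0)=x\in\bar\Omega\subset\mathbb R^\nu .$$
The control belongs to the set $\mathcal A(a)$ of nondecreasing functions $[0,\infty)\to[a,1]$. Given $\lambda>0$, the value function is
$$u(x,a)=\inf_{\alpha\in\mathcal A(a)}\int_0^\infty f(y(t),\alpha(t))\,e^{-\lambda t}\,dt .$$
Its Hamilton–Jacobi–Bellman equation was studied in [2].

We write $z=(x,a)$ and $Z=\bar\Omega\times[0,1]$. Throughout, $g$ is of class $C^1$ on $Z$ and one of the following hypotheses holds.

- **(H1)** $\Omega$ is open, bounded and convex, and no control drives the state out of it.
- **(H2)** $\Omega=\mathbb R^\nu$ and $g$ is $\mathbb Z^\nu$-periodic in $x$.

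The cost $f$ is bounded by $M_f$ and has Lipschitz constant $L_f$. It need not be periodic. Where we say so, it may also depend on $t$, and it is then Lipschitz in $(t,z)$. The Lipschitz constant of $g$ is $L_g$.

### 1.1 The fully discrete problem

Let $1/h$ be an integer, $\lambda h<1$, and $I_h=\{0,h,\dots,1\}$. Let $\Omega_k\subset\Omega$ be triangulated by simplices of diameter at most $k$, and assume that $x+hg(x,a)\in\Omega_k$ on $\Omega_k\times I_h$. For bounded continuous piecewise linear functions $\phi$, define at the vertices $x^i$
$$(A_k^h\phi)(x^i,a)=\min_{b\in I_h,\ b\ge a}\big\{(1-\lambda h)\,\phi(x^i+hg(x^i,a),b)+hf(x^i,a)\big\}.$$
This operator is a contraction with factor $1-\lambda h$. For its fixed point $u_k^h$, Philipp, Aragone and Parente [1] obtained
$$|u-u_k^h|\le M\Big(h+\frac k{\sqrt h}\Big)^\gamma. \tag{1.1}$$
Here $\gamma=1$ if $\lambda>L_g$, $\gamma=\lambda/L_g$ if $\lambda<L_g$, and $\gamma<1$ is arbitrary if $\lambda=L_g$. This is the classical Hölder exponent for unrestricted controls [3], and it makes no use of monotonicity.

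### 1.2 The critical discount factor

For a constant $a\in[0,1]$ consider the *frozen system*
$$\dot y=g(y,a),\qquad \dot p=-g_x(y,a)^{\mathsf T}p,\qquad \dot q=-p\cdot g_a(y,a), \tag{1.2}$$
with $y\in\bar\Omega$ and $P=(p,q)\in\mathbb R^\nu\times\mathbb R$.

**Definition.** A solution of (1.2) with $P\ne0$ is *admissible* on an interval if $a=1$, or if $q\ge0$ on that interval. It is an *extremal of rate* $\kappa>0$ if it is admissible on $[0,\infty)$ and $e^{\kappa t}|P(t)|$ is bounded. We set
$$\chi=\sup\{\kappa:\ \text{there is an extremal of rate }\kappa\},$$
with $\chi=0$ if there is none. In that case $\lambda/\chi=+\infty$.

Along an extremal we have $p\neq0$ and
$$q(t)=\int_t^\infty p\cdot g_a(y,a)\,ds,\qquad p\cdot g(y,a)=0. \tag{1.3}$$
The second identity holds because $p\cdot g$ is constant and tends to zero.

*Remark 1.1.* If $\varphi_t$ is the flow of $g(\cdot,a)$, then $\|D\varphi_t(y(0))\|\ge|p(0)|/|p(t)|$. Hence no rate exceeds the largest Lyapunov exponent of the frozen flows, and $\chi\le L_g$.

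*Remark 1.2.* A real eigenvalue $\sigma>0$ of $g_x$ at an equilibrium always gives an extremal of rate $\sigma$, since the sign of $p$ is free. In particular, for $\nu=1$, (1.3) yields
$$\chi=\max\big(\{0\}\cup\{g_x(x,a):g(x,a)=0\}\big).$$
An unstable planar focus with $a<1$ and $g_a\ne0$ carries no extremal, because $q$ oscillates.

Our main results, Theorems 3.1 to 3.3, say that $\chi$ can replace $L_g$ in (1.1), apart from the endpoint exponent, and that $\chi$ is the exact threshold for the Lipschitz estimate. They also give conditions under which $\lambda/\chi$ is the exact Hölder exponent.

Lipschitz continuity for every discount factor is classical under strong controllability assumptions [4]. For unrestricted controls, improved error bounds were obtained in [5], with an order in time that depends on the regularity of the controls. Without control, the ratio of a contraction rate to a Lyapunov exponent is familiar from the regularity theory of invariant graphs [6]. We know of no earlier necessary and sufficient condition for monotone controls.

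Several ingredients come from elsewhere. The inequality $q\ge0$ belongs to the maximum principle for monotone controls [7], and the link between the costate and the gradient of the value function is classical [8]. The comparison of systems of small variation with frozen ones goes back to the stability theory of slowly varying systems [9, 10]. The different roles of real and complex eigenvalues recall Brammer's criterion for positive controls [11]. The use of small parameter changes to follow an unstable orbit is the idea of [12].

Section 2 estimates the Lipschitz constant of the finite horizon problem. Section 3 contains the main statements and some preliminary results, and Section 4 contains the proofs. Examples are given in Section 5 and conclusions in Section 6. The letters $C,c$ denote positive constants which may change from line to line.

## 2 The associated finite horizon problem

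In this section $f$ may depend on $t$. Let $u_T(x,a)$ be the value obtained by integrating the cost over $[0,T]$ only. Then
$$|u-u_T|\le\frac{M_f}{\lambda}e^{-\lambda T}. \tag{2.1}$$

We shall use the following compactness property. A sequence of admissible solutions with $|P(0)|=1$ has a subsequence converging locally uniformly to an admissible solution. Under (H2) one first reduces $y(0)$ modulo $\mathbb Z^\nu$.

**Lemma 2.1.**

(a) *If $\chi>0$, there is an extremal with $|P(0)|=1$ and $|P(t)|\le e^{-\chi t}$ for all $t\geq 0$.*

(b) *If $\kappa>\chi$, there is $S>0$ such that every admissible solution on $[0,S]$ satisfies $|P(0)|<e^{\kappa S}|P(S)|$.*

*Proof.* Suppose that, for some $\kappa>0$, there are admissible solutions on intervals $[0,T_n]$, with $T_n\to\infty$, such that
$$|P_n(0)|\ge c\,e^{\kappa T_n}|P_n(T_n)|. \tag{2.2}$$
Fix $\kappa'<\kappa$ and let $t_n$ maximize $\ell_n(t)=\kappa't+\log|P_n(t)|$, as in the lemma of Pliss. The functions $\ell_n$ are uniformly Lipschitz, and
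$$\ell_n(t_n)-\ell_n(T_n)\ge(\kappa-\kappa')T_n+\log c .$$
Hence $T_n-t_n\to\infty$. Shifting time by $t_n$, normalizing and passing to the limit, we get an admissible solution on $[0,\infty)$ with $|P(0)|=1$ and $|P(t)|\le e^{-\kappa't}$. A second limit, $\kappa'\uparrow\kappa$, gives one with $|P(t)|\le e^{-\kappa t}$.

An extremal of rate $\kappa$ satisfies (2.2), so (a) follows by letting $\kappa\uparrow\chi$. If (b) failed for every $S$, then (2.2) would hold and would produce an extremal of rate $\kappa>\chi$. ∎

The next lemma passes from constant controls to monotone ones. Write $G=(g,0)$, so that the last two equations of (1.2) read $\dot P=-DG^{\mathsf T}P$.

**Lemma 2.2.** *For each $\kappa>\chi$ there is $C$ with the following property. Let $\alpha$ be a nondecreasing control on $[t',t'']$, let $y$ be a corresponding trajectory, and let*
$$\dot P=-DG(y,\alpha)^{\mathsf T}P-F,\qquad F\in L^1 .$$
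*If $q\ge0$ on $(t',t'')$, or if $\alpha\equiv1$ there, then*
$$e^{\kappa t'}|P(t')|\le C\Big(e^{\kappa t''}|P(t'')|+\int_{t'}^{t''}e^{\kappa t}|F|\,dt\Big).$$

*Proof.* Take $S$ from Lemma 2.1. On any subinterval $[s,s']$ of length at most $S$, Gronwall's inequality gives
$$|P(s)|\le B\Big(|P(s')|+\int_s^{s'}|F|\Big) \tag{2.3}$$
with a fixed $B\ge1$.

There is $\eta>0$, depending only on $g$, $\kappa$ and $S$, such that the conditions
$$\alpha(s+S)-\alpha(s)\le\eta,\qquad \int_s^{s+S}|F|\le\eta\,|P(s+S)|$$
imply $|P(s)|\le e^{\kappa S}|P(s+S)|$. Indeed, counterexamples with $\eta\to0$, normalized by $|P(s+S)|=1$, would have a subsequence converging to an admissible solution of (1.2) which violates Lemma 2.1(b).

When the second condition fails we can use (2.3). Thus the first condition alone implies
$$|P(s)|\le e^{\kappa S}|P(s+S)|+B(1+\eta^{-1})\int_s^{s+S}|F|. \tag{2.4}$$

Divide $[t',t'']$ into intervals of length $S$ and one shorter interval. Since $\alpha$ is monotone with values in $[0,1]$, (2.4) applies on all but at most $1+\eta^{-1}$ of them. On the others we use (2.3). Multiplying by $e^{\kappa s}$ and iterating proves the claim with $C=B^{2+1/\eta}(1+\eta^{-1})$. ∎

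**Lemma 2.3.** *For each $\kappa>\chi$ there is $C$, depending only on $g$ and $\kappa$, such that*
$$\operatorname{Lip}(u_T)\le C L_f\int_0^Te^{(\kappa-\lambda)t}\,dt. \tag{2.5}$$

*Proof.* By extension and mollification we may assume $f\in C^1$. Gronwall's inequality, with the control $\max\{\alpha,a'\}$ used at a level $a'>a$, shows that $u_T$ is Lipschitz with some constant. As $Z$ is convex, it suffices to bound $\nabla u_T$ at an interior point $(x,a)$ of differentiability.

Helly's theorem provides an optimal control $\alpha$. Along its trajectory let
$$\dot p=-g_x^{\mathsf T}p-e^{-\lambda t}f_x,\quad p(T)=0,\qquad \psi=p\cdot g_a+e^{-\lambda t}f_a .$$
Suppose that $x$ is replaced by $x+\varepsilon\xi$ and $\alpha$ by $\alpha_\varepsilon$, where $(\alpha_\varepsilon-\alpha)/\varepsilon\to\zeta$ boundedly and almost everywhere as $\varepsilon\downarrow0$. The first variation of the cost is then
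$$p(0)\cdot\xi+\int_0^T\psi\,\zeta\,dt .$$
Keeping $\alpha$ fixed gives $\nabla_xu_T=p(0)$.

Let $\tau=\inf(\{t\le T:\alpha(t)=1\}\cup\{T\})$. For $s\le\tau$, the control $\alpha_\varepsilon=\min\{1,\alpha+\varepsilon\mathbf 1_{[s,T]}\}$ is nondecreasing and has $\zeta=\mathbf 1_{[s,\tau)}$. Optimality gives
$$q(s):=\int_s^\tau\psi\,dt\ge0 .$$
For $s=0$ and small $\varepsilon$, this control takes values in $[a+\varepsilon,1]$. Since $u_T$ is nondecreasing in $a$, we get $0\le\partial_au_T\le q(0)$. Therefore $|\nabla u_T|\le|(p(0),q(0))|$.

We apply Lemma 2.2 twice, with $F=e^{-\lambda t}\nabla_zf$. On $[\tau,T]$, where $\alpha\equiv1$, we apply it to $(p,\int_t^T\psi)$, which vanishes at $T$. This bounds $e^{\kappa\tau}|p(\tau)|$. On $[0,\tau]$ we apply it to $(p,q)$, whose final value is $(p(\tau),0)$. The two estimates give (2.5). ∎

## 3 Main results. Regularity and convergence

We assume (H1) or (H2) in all the statements.

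**Theorem 3.1.** *Let $g\in C^1$, and let*
$$\gamma=1\quad\text{if }\lambda>\chi,\qquad\qquad 0<\gamma<\lambda/\chi\quad\text{if }\lambda\le\chi .$$
*Then $u$ is Hölder continuous on $Z$ with exponent $\gamma$, and (1.1) holds on $\Omega_k\times I_h$ with $M$ independent of $h$ and $k$.*

**Theorem 3.2.** *Let $g\in C^1$. There is a constant $C$ such that $\operatorname{Lip}(u)\le CL_f$ for every bounded Lipschitz cost $f(x,a)$ if and only if $\lambda>\chi$.*

To describe what happens below the threshold we admit time-dependent costs. Let
$$\omega(\delta)=\sup\big\{|u(z)-u(z')|:\ |z-z'|\le\delta,\ f=f(t,x,a),\ M_f\le1,\ L_f\le1\big\}.$$
The worst-case Hölder exponent is
$$\gamma^*(\lambda)=\sup\{\gamma\in[0,1]:\ \omega(\delta)=O(\delta^\gamma)\text{ as }\delta\to0\}.$$

**Theorem 3.3.**

(a) *If $g\in C^2$, then*
$$\min\{1,\lambda/\chi\}\le\gamma^*(\lambda)\le\max\{1/2,\lambda/\chi\}.$$
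*In particular $\gamma^*(\lambda)=\min\{1,\lambda/\chi\}$ for $\lambda\ge\chi/2$. Under (H1) with $\nu\le2$, the same holds if only time-independent costs are admitted in $\omega$.*

(b) *Assume (H2) and let $r\geq 2$ be an integer. For every $g$ in a residual subset of the space of periodic $C^r$ dynamics, $\gamma^*(\lambda)=\min\{1,\lambda/\chi\}$ for all $\lambda>0$.*

### 3.1 Preliminary results

We first show that the scheme inherits any Hölder exponent of $u$. We use the Markov chain interpretation of the scheme [13] and a martingale estimate of the interpolation error, as is done for transport equations in [14].

**Lemma 3.1.** *If $u$ is Hölder continuous on $Z$ with exponent $\gamma\in(0,1]$, then (1.1) holds.*

*Proof.* Put $\varepsilon=h+k/\sqrt h$ and $N=1/h$. Since $u$ and $u_k^h$ are bounded by $M_f/\lambda$, we may assume $\varepsilon\le1$. By dynamic programming, $u(x,a)$ is the infimum, over nondecreasing $\beta:[0,1]\to[a,1]$, of
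$$\Psi(\beta)=\int_0^1f(y_\beta,\beta)e^{-\lambda t}dt+e^{-\lambda}u(y_\beta(1),\beta(1)),$$
where $y_\beta$ is the trajectory from $x$.

Let $\tilde u$ be the linear interpolate of $u$, and let $x$ be a vertex. Then $((A_k^h)^N\tilde u)(x,a)$ is the minimum of
$$\mathbb E\Big[\sum_{n<N}h(1-\lambda h)^nf(X_n,a_n)+(1-\lambda h)^Nu(X_N,a_N)\Big]. \tag{3.1}$$
Here $(X_0,a_0)=(x,a)$, and $a_{n+1}\ge a_n$ is chosen in $I_h$ with knowledge of $X_0,\dots,X_n$. The point $X_{n+1}$ is a vertex of a simplex containing $X_n+hg(X_n,a_n)$, drawn with the barycentric weights.

Thus $X_{n+1}=X_n+hg(X_n,a_n)+\zeta_{n+1}$, where the $\zeta_n$ are martingale differences bounded by $k$. Doob's inequality gives
$$\mathbb E\max_{n\le N}|\zeta_1+\dots+\zeta_n|\le 2k/\sqrt h .$$
For each realization set $\beta(t)=a_{\lfloor t/h\rfloor}$. The discrete Gronwall inequality yields $\mathbb E\max_n|X_n-y_\beta(nh)|\le C\varepsilon$. By Jensen's inequality, (3.1) differs from $\mathbb E\Psi(\beta)$ by at most $C\varepsilon^\gamma$. In particular it is at least $u(x,a)-C\varepsilon^\gamma$.

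Conversely, given a nondecreasing $\alpha$, choose $a_n=h\lfloor\alpha(nh)/h\rfloor$ for $n\ge1$. Monotonicity gives $\int_0^1|\beta-\alpha|\le2h$, and also $|\beta(1)-\alpha(1)|\le h$. Hence $\Psi(\beta)\le\Psi(\alpha)+Ch^\gamma$.

We have shown that $\|(A_k^h)^N\tilde u-\tilde u\|_\infty\le C\varepsilon^\gamma$. The operator $(A_k^h)^N$ contracts by the factor $(1-\lambda h)^N\le e^{-\lambda}$, so $\|u_k^h-\tilde u\|_\infty\le C\varepsilon^\gamma$. Finally, $|\tilde u-u|\le Ck^\gamma$. ∎

The remaining propositions show that an extremal marks a perturbation which a monotone control cannot undo to first order.

**Proposition i.** *Every extremal can be changed, by a time shift or by a change of sign of $P$, into an extremal for which there is $\xi$ with $y(0)+\xi\in\bar\Omega$ and $p(0)\cdot\xi>0$.*

*Proof.* Under (H2) take $\xi=p(0)$. Under (H1), if no time shift works, then $p(t)$ is an outer normal to $\bar\Omega$ at $y(t)$ for every $t$. Invariance gives $p\cdot g(y,b)\le0$ for all $b\in[0,1]$, with equality at $b=a$ by (1.3). If $a<1$, it follows that $p\cdot g_a\le0$, and hence $q\equiv0$.

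So $-P$ is also an extremal, whether $a<1$ or $a=1$. For it, any $\xi$ with $y(0)+\xi\in\Omega$ will do. ∎

#### Definition of the perturbed trajectory

Fix such an extremal and write $z(t)=(y(t),a)$. For $\delta\in(0,1)$ and $\beta\in\mathcal A(a)$, let $y_\delta$ be the trajectory from $y(0)+\delta\xi$ with control $\beta$. We take $\beta$ right-continuous, with $\beta(0-)=a$, and set
$$z_\delta=(y_\delta,\beta),\qquad w=z_\delta-z=(\Delta,\beta-a).$$
Then
$$\dot\Delta=g_x(z)\Delta+g_a(z)(\beta-a)+R, \tag{3.2}$$
where $R=o(|w|)$ uniformly, and $|R|\le C|w|^2$ if $g\in C^2$. Integration by parts gives
$$P(t)\cdot w(t)=\delta\,p(0)\cdot\xi+\int_{[0,t]}q\,d\beta+\int_0^tp\cdot R\,ds. \tag{3.3}$$
The middle term is nonnegative, because either $q\ge0$, or $a=1$ and $d\beta=0$.

**Proposition ii.** *Suppose that $\omega(\delta)=O(\delta^\gamma)$ with $0<\gamma\le1$. Then for each $\delta\in(0,1)$ the control $\beta$ can be chosen so that*
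$$\min\{1,|w(t)|\}\le C\delta^\gamma e^{\lambda t}\qquad\text{for all }t\ge0. \tag{3.4}$$
*If $y$ is constant or periodic, the hypothesis is needed only for time-independent costs.*

*Proof.* Take $f(t,\cdot)=\min\{1,|\cdot-z(t)|\}$. Then $u(z(0))=0$, so some $\beta$ satisfies
$$\int_0^\infty e^{-\lambda t}\min\{1,|w|\}\,dt\le C\delta^\gamma .$$
Since $\beta-a$ is nonnegative and nondecreasing, Gronwall's inequality, applied backwards in time, gives $|w(t)|\le C|w(s)|$ for $t\le s\le t+1$. Averaging over $s$ proves (3.4). If $y$ is constant, this cost does not depend on $t$.

If $y$ is periodic and nonconstant, let $\Gamma$ be the orbit of $z$ and take $f=\min\{1,\operatorname{dist}(\cdot,\Gamma)\}$. Write
$$D(s)=\operatorname{dist}(z_\delta(s),\Gamma)=|z_\delta(s)-z(s+\theta(s))|.$$
The backward estimate now reads $|z_\delta(t)-z(t+\theta(s))|\le CD(s)$ for $t\le s\le t+1$. As before, it gives (3.4) with $D$ in place of $|w|$.

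It also gives $\theta(n+1)-\theta(n)=O(D(n+1))$ modulo the period, while $\theta(0)=O(\delta+D(0))$. Hence $|w(t)|\le C\big(\delta+\sum_{0\le n\le t+1}D(n)\big)$, and (3.4) follows by summing a geometric series. ∎

We say that $y$ is *regular* if the equation $\dot v=g_x(y,a)v$ has a basis of solutions $v_i$, with dual basis $v_i^*$, such that
$$t^{-1}\log|v_i(t)|\to\sigma_i,\qquad t^{-1}\log|v_i^*(t)|\to-\sigma_i$$
for some numbers $\sigma_i$. Oseledets' theorem states that almost every trajectory is regular, for every invariant probability measure on $\bar\Omega$ or on the torus [15].

**Proposition iii.** *If $\chi>0$, there is an extremal with the following properties.*

- *$t^{-1}\log|P(t)|\to-\chi$.*
- *$y$ is regular and recurrent (modulo $\mathbb Z^\nu$ under (H2)).*
- *If $a<1$, then either $q\equiv0$, or $t^{-1}\int_0^tq/|P|$ has a positive limit.*

*Proof.* Take the extremal of Lemma 2.1(a) and fix its level $a$. The pair $(y,P/|P|)$ solves an autonomous equation on a compact space, and $\frac d{dt}\log|P|$ is a continuous function $\Theta$ on that space.

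A weak limit of time averages along the extremal is an invariant probability measure with $\int\Theta\le-\chi$. If $a<1$, it is carried by $\{q\ge0\}$. Some ergodic component has the same properties. Its support is invariant, so every solution starting there is admissible.

By Birkhoff's theorem, $t^{-1}\log|P|\to\int\Theta$ along almost every such solution, and the definition of $\chi$ forces $\int\Theta=-\chi$. The other assertions follow from the theorems of Oseledets and Poincaré, and from Birkhoff's theorem applied to $q/|P|$. ∎

The next proposition controls the quadratic remainder when the sign condition is strict.

**Proposition iv.** *Assume (H2) and $g\in C^2$. Suppose that an extremal has $y$ regular and $t^{-1}\log|P(t)|\to-\sigma<0$. Suppose also that either $a=1$, or $q>0$ and $t^{-1}\log q(t)\to-\sigma$. Then $\gamma^*(\lambda)\le\lambda/\sigma$ for every $\lambda>0$.*

*Proof.* Let $\omega(\delta)=O(\delta^\gamma)$ with $0<\gamma\le1$. Fix $\varepsilon>0$, on which the constants may depend. For large $T$ define $\delta$ by $\delta^\gamma=e^{-(\lambda+5\varepsilon)T}$, and take $\beta$ from Proposition ii. Set
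$$\rho=\sup_{[0,T]}|w|,\qquad Q=\sup_{[0,T]}e^{-\sigma t}|w(t)|,\qquad \Phi=\int_{[0,T]}e^{-\sigma t}\,d\beta .$$
By (3.4), $\rho\le Ce^{-5\varepsilon T}$. Moreover $e^{-\sigma t}(\beta(t)-a)\le\Phi$ on $[0,T]$, and
$$\int_0^Te^{-\sigma t}(\beta-a)\,dt\le\frac\Phi\sigma,\qquad \int_0^Te^{-\sigma t}|R|\,dt\le CT\rho Q .$$

Write $\Delta=\sum c_iv_i$. By (3.2), $\dot c_i=v_i^*\cdot(g_a(\beta-a)+R)$. We integrate this equation from $0$ when $\sigma_i\le\sigma$, and from $T$ when $\sigma_i>\sigma$. In both cases the times $s$ that occur satisfy
$$e^{-\sigma t}|v_i(t)|\,|v_i^*(s)|\le Ce^{2\varepsilon T}e^{-\sigma s}.$$
Consequently
$$Q\le Ce^{2\varepsilon T}\big(\delta+\Phi+\rho\,(e^{-\sigma T}+TQ)\big).$$

Next we use (3.3) at $t=T$. We have $|P(t)|\le Ce^{-(\sigma-\varepsilon)t}$. We also have $q(t)\ge ce^{-(\sigma+\varepsilon)t}$, unless $a=1$ and $\Phi=0$. Therefore
$$\delta+\Phi\le Ce^{2\varepsilon T}\rho\,(e^{-\sigma T}+TQ).$$

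Together these estimates give $Q\le Ce^{-\varepsilon T}(e^{-\sigma T}+TQ)$. For large $T$ it follows that $\delta|\xi|\le Q\le e^{-\sigma T}$. Hence $(\lambda+5\varepsilon)/\gamma\ge\sigma$, and we let $\varepsilon\to0$. ∎

## 4 Proofs of the theorems

### 4.1 Proof of Theorem 3.1

We distinguish two cases.

- $\lambda>\chi$. Choose $\kappa\in(\chi,\lambda)$ in (2.5) and let $T\to\infty$. This gives
$$\operatorname{Lip}(u)\le CL_f. \tag{4.1}$$

- $\lambda\le\chi$. Choose $\kappa=\lambda/\gamma>\chi$. By (2.1) and (2.5),
$$|u(z)-u(z')|\le CL_fe^{(\kappa-\lambda)T}|z-z'|+\frac{2M_f}\lambda e^{-\lambda T}.$$
For $|z-z'|<1$, choose $T$ with $e^{-\kappa T}=|z-z'|$. The right side is then at most $C(L_f+M_f)|z-z'|^\gamma$. Larger distances are covered by the boundedness of $u$.

Lemma 3.1 now gives (1.1). ∎

Both regularity estimates also hold for time-dependent costs, since the results of Section 2 do.

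### 4.2 Proof of Theorem 3.2

Sufficiency is (4.1). Suppose that $\lambda\le\chi$, and that $\operatorname{Lip}(u)\le C_0L_f$ for all time-independent costs. By Lemma 2.1(a) and Proposition i, there is an extremal of rate $\chi$ with a direction $\xi$ as above.

Fix a large $T$, put $\Gamma=z([0,T])$, and consider
$$f=\min\{\delta e^{\lambda T},\operatorname{dist}(\cdot,\Gamma)\}.$$
The constant control shows that $u(z(0))\le\delta/\lambda$. Hence some $\beta\in\mathcal A(a)$ satisfies
$$\int_0^\infty e^{-\lambda t}f(z_\delta(t))\,dt<C_1\delta,\qquad C_1=2/\lambda+C_0|\xi|. \tag{4.2}$$

If $\beta(t)-a\ge\delta e^{\lambda T}$ at some time $t$, this remains true afterwards, and the cost is at least $\delta e^{\lambda(T-t)}/\lambda$. By (4.2), this cannot happen for $t\le T':=T-\lambda^{-1}\log(\lambda C_1)$. Gronwall's inequality therefore gives $w=O(\delta)$ on $[0,T']$ as $\delta\to0$, with $T$ fixed. By (3.3),
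$$P(t)\cdot w(t)\ge\delta\,p(0)\cdot\xi-o(\delta).$$

The set $\Gamma$ is a point, an embedded $C^1$ arc or a closed $C^1$ curve. By (1.3), $P(t)$ is orthogonal to its tangent at $z(t)$. A point $z'\in\Gamma$ nearest to $z_\delta(t)$ lies within $O(\delta)$ of $z(t)$, so $P(t)\cdot(z'-z(t))=o(\delta)$. Thus, for $t\le T'$,
$$\liminf_{\delta\to0}\frac{\operatorname{dist}(z_\delta(t),\Gamma)}\delta\ge\frac{p(0)\cdot\xi}{|P(t)|}\ge ce^{\chi t}\ge ce^{\lambda t},$$
with $c$ independent of $T$. Fatou's lemma in (4.2) gives $C_1\ge\min\{1,c\}\,T'$, which is false for large $T$. ∎

### 4.3 Proof of Theorem 3.3

The lower bound for $\gamma^*$ was obtained in Section 4.1. For the upper bounds we may assume $\chi>0$.

**Part (a).** Take the extremal of Proposition iii, which has every rate $\kappa\in(0,\chi)$, and apply Proposition i to it. Suppose that $\omega(\delta)=O(\delta^\gamma)$ with $0<\gamma\leq1$. For small $\delta$, choose $\beta$ as in Proposition ii, and let $T$ be the time at which the right side of (3.4) equals $1/2$. Then (3.3) gives
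$$c\,\delta\le Ce^{-\kappa T}+C\delta^{2\gamma}\int_0^Te^{(2\lambda-\kappa)t}dt\le C(1+T)\big(\delta^{\gamma\kappa/\lambda}+\delta^{2\gamma}\big).$$
Since $T=O(|\log\delta|)$, we conclude that $\gamma\le\max\{1/2,\lambda/\kappa\}$. Now let $\kappa\uparrow\chi$.

Under (H1) with $\nu\le2$, a recurrent trajectory is constant or periodic, by the Poincaré–Bendixson theory. In that case Proposition ii uses only time-independent costs.

**Part (b).** Let $\mathcal G$ be the Banach space of periodic $C^r$ dynamics.

*Step 1: two rank conditions.* We claim that the $C^\infty$ dynamics with the following properties are dense in $\mathcal G$. Lie brackets are taken in $x$.

- **(T1)** Where $g\ne0$, the vectors $\operatorname{ad}_g^jg_a$, $0\le j\le2\nu$, span $\mathbb R^\nu$.
- **(T2)** Where $g=0$, the vectors $g_x^jg_a$, $j\ge0$, span a space of dimension at least $\nu-1$.

We use Thom's transversality theorem [16] in this form: the smooth maps whose jets avoid finitely many given submanifolds, each of codimension greater than the dimension of the source, are dense. Here the source has dimension $\nu+1$. The jets violating (T1) or (T2) form semialgebraic sets, so it suffices to check that these have codimension at least $\nu+2$.

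Where $g\ne0$, the linear map from the $x$-jet of $g_a$ to $(\operatorname{ad}_g^jg_a)_{j\le2\nu}$ is onto. This is seen in coordinates that make $g(\cdot,a)$ constant. The $\nu\times(2\nu+1)$ matrices of rank less than $\nu$ have codimension $\nu+2$.

For (T2), the condition $g=0$ has codimension $\nu$. That $g_a$ lie in a given subspace of dimension $d$, and that $g_x$ leave this subspace invariant, imposes $(d+1)(\nu-d)$ further conditions. The subspaces depend on $d(\nu-d)$ parameters. For $d\le\nu-2$ the total codimension is thus at least $\nu+2$.

*Step 2: making the sign condition strict.* Let $g\in C^\infty$ satisfy (T1) and (T2), with $\chi=\chi(g)>0$. We show that arbitrarily close to $g$ there are dynamics to which Proposition iv applies with $\sigma=\chi$.

Take the extremal of Proposition iii. If $a=1$, no perturbation is needed. Otherwise we use
$$\tilde g(x,b)=g(x,b)+\eta\,(b-a)V(x),\qquad \eta>0\text{ small}.$$
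This leaves $y$, $p$ and the regularity of $y$ unchanged. It replaces $q$ by
$$q+\eta\bar q,\qquad \bar q(t)=\int_t^\infty p\cdot V(y)\,ds .$$
Clearly $|\bar q(t)|\le e^{-\chi t+o(t)}$. It suffices to find a periodic $V\in C^r$ with $\bar q>0$ and $\liminf t^{-1}\log\bar q(t)\ge-\chi$.

- Suppose that $q\not\equiv0$. Let $\varphi_s$ be the flow of $g(\cdot,a)$, and set
$$V(x)=\int_0^\infty e^{-\Lambda s}\,(D\varphi_s(x))^{-1}g_a(\varphi_s(x),a)\,ds .$$
The derivatives of the flow grow at most exponentially, so $V\in C^r$ for large $\Lambda$. Since $p(t+s)=(D\varphi_s(y(t)))^{-\mathsf T}p(t)$, we obtain
$$\bar q(t)=\int_0^\infty e^{-\Lambda s}q(t+s)\,ds .$$
By Proposition iii, for each $\varepsilon>0$ we have $\int_t^{(1+\varepsilon)t}q/|P|\ge1$ when $t$ is large. Hence $\bar q>0$ everywhere, and $\bar q(t)\ge e^{-\Lambda\varepsilon t}\min_{[t,(1+\varepsilon)t]}|P|$ for large $t$. As $\varepsilon$ is arbitrary, this is the required bound.

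- Suppose that $q\equiv0$. Repeated differentiation gives $p\cdot\operatorname{ad}_g^jg_a=0$ for all $j$, so $y$ is an equilibrium by (T1). By (T2), the annihilator of the vectors $g_x^jg_a$ is a line. It contains $p(0)$ and is invariant under $g_x^{\mathsf T}$. Thus $p(t)=e^{-\chi t}p(0)$, and we take $V\equiv p(0)$.

*Step 3: category.* By Lemma 2.1(a) and compactness, $g\mapsto\chi(g)$ is upper semicontinuous. Its points of continuity therefore form a residual set.

Take positive rationals $\lambda,\kappa,\gamma$ with $\lambda/\kappa<\gamma<1$, and $n\in\mathbb N$. Let $U$ be the interior of $\{g:\chi(g)>\kappa\}$, and let
$$\mathcal O=\{g:\ \omega(\delta)>n\delta^\gamma\text{ for some }\delta>0\}.$$
The set $\mathcal O$ is open, because $u(z)$ depends continuously on $g$ for fixed $f$ and $z$. By Steps 1 and 2 and Proposition iv, $\mathcal O\cap U$ is dense in $U$. So $U\setminus\mathcal O$ is nowhere dense.

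Let $g$ be a point of continuity of $\chi$ outside these countably many nowhere dense sets. Then $g\in U$ whenever $\kappa<\chi(g)$. It follows that $\gamma^*(\lambda)\le\lambda/\chi(g)$ for every rational $\lambda<\chi(g)$.

Finally, $\gamma^*$ is nondecreasing in $\lambda$, since an additional discount can be absorbed in a time-dependent cost. The inequality therefore extends to all $\lambda$. ∎

### 4.4 About the choice of the discretization parameters

With the choice $h\approx k^{2/3}$ proposed in [1], Theorem 3.1 gives the order $k^{2/3}$ for every $\lambda>\chi$. For $\lambda\le\chi$ it gives every order below $2\lambda/(3\chi)$. The constant $M$ comes from a compactness argument and is not explicit. In the extreme case $\lambda<\chi=L_g$, the result of [1] also includes the endpoint exponent.

## 5 Examples

**Example 1. The frozen flows may be chaotic while $\chi=0$.** Let $v$ be any smooth periodic vector field on $\mathbb R^d$. Let $m(\theta)$ be a smooth $1$-periodic curve in $\mathbb R^d$ whose convex hull contains the unit ball. On $\mathbb R^{d+1}$ consider
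$$\dot x=(1-a)\,v(x+a\,m(\theta))-a\mu\,m'(\theta),\qquad\dot\theta=\mu. \tag{5.1}$$
For constant $a$, the variable $X=x+a\,m(\theta)$ satisfies $\dot X=(1-a)v(X)$. Every level $a<1$ thus reproduces the dynamics of $v$ at a different speed.

We claim that $\chi=0$ for large $\mu$. In the coordinates $(X,\theta,a)$, the covector $P$ has components $(\pi,\pi_\theta,\pi_a)$, with
$$\dot\pi=-(1-a)Dv^{\mathsf T}\pi,\qquad\dot\pi_\theta=0,\qquad\dot\pi_a=\pi\cdot v,\qquad q=\pi_a+\pi\cdot m(\theta).$$
Along an extremal all the components tend to zero. Since $\pi_\theta$ and $\pi\cdot v$ are constant, they vanish, and so does $\pi_a$. Then $\pi$ is nonzero and decays, which forces $a<1$.

During one revolution of $\theta$ we have $|\pi(t)-\pi(0)|\le(e^{\|Dv\|_\infty/\mu}-1)|\pi(0)|$, and at some instant $\pi(0)\cdot m(\theta)\le-|\pi(0)|$. For large $\mu$ this makes $q=\pi\cdot m(\theta)$ negative, a contradiction.

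So for (5.1) the value function is Lipschitz, and (1.1) holds with $\gamma=1$, for every $\lambda>0$.

**Example 2. The factor $1/2$ cannot be lowered.** In Example 1 take $d=1$ and a field with $v(0)=0$, $v'(0)=1$. Let $\hat g(\cdot,a)=g(\cdot,a^2)$. Since $\hat g_a=0$ at $a=0$, the adjoint solution $p=(e^{-t},0)$ along $x=0$, with $q\equiv0$, is an extremal. Hence $\chi(\hat g)\ge1$.

Let $\hat f$ be a cost with $L_{\hat f}\le1$. Its value function at level $a$ is the value function of (5.1) at level $a^2$, for the cost $\hat f(\cdot,\sqrt b)$. This cost lies within $\sqrt\delta$ of $\hat f(\cdot,\sqrt{\max\{b,\delta\}})$, whose Lipschitz constant is $O(\delta^{-1/2})$.

Applying (4.1) to (5.1), we find $\omega(\delta)=O(\sqrt\delta)$ for $\hat g$ and every $\lambda>0$. By Theorem 3.3(a), $\gamma^*(\lambda)=1/2$ for all $\lambda\le\chi(\hat g)/2$.

**Example 3. Monotonicity is essential.** On the invariant disc $|x|<2$ in $\mathbb R^2$, let
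$$g(x,a)=A(a)x-|x|^2x,\qquad A(a)=\begin{pmatrix}-1/10&1\\-1-3a&-1/10\end{pmatrix}.$$
The trajectories are $y=Y\,(1+2\int_0^t|Y|^2)^{-1/2}$, where $\dot Y=A(\alpha)Y$. For constant $a$ they tend to $0$, so $g_x$ tends to the stable matrix $A(a)$. No nonzero adjoint solution decays, and $\chi=0$. The monotone value function is Lipschitz for every $\lambda>0$.

Now allow arbitrary controls. Starting from $(\delta,0)$, alternate $a=1$ for a time $\pi/4$ with $a=0$ for a time $\pi/2$. Then $|Y(t)|$ is comparable to $\delta e^{\sigma t}$, where
$$\sigma=\frac{4\log2}{3\pi}-\frac1{10}>0 .$$
For $f=-|x|$, the unrestricted value is $0$ at the origin and at most $-c\,\delta^{\lambda/\sigma}$ at $(\delta,0)$. It is not Lipschitz when $\lambda<\sigma$.

## 6 Conclusions

Under (H1) or (H2), the number $\chi$ is the exact threshold for the Lipschitz estimate of the monotone control problem, and above it the fully discrete scheme has error $O(h+k/\sqrt h)$. Monotonicity enters in two ways. The bounded variation of the controls reduces the question to constant controls. Their irreversibility gives the sign condition, which selects the instabilities that cannot be corrected to first order.

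Two points are not settled here. We have shown that time-independent costs suffice in Theorem 3.3(a) only for bounded domains with $\nu\le2$, and part (b) uses time-dependent costs. Also, our sharpness statements concern the regularity of $u$, and we do not claim that the error bound (1.1) is attained.
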